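\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Ein}{Ein}

\title{The limiting local--global correlation\\ of strongly driven dynamics on expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

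\begin{abstract}
The principle of low rattling holds that a driven system is most often found in the states that it is slowest to leave. For a Markov chain, its accuracy is measured by the correlation between the negative log stationary probability and the log exit rate of a uniformly random state. We determine the limit of this correlation for Arrhenius-like dynamics with independent Gaussian wells, barriers, and forces, on regular expanders of degree $d\to\infty$. The standard deviations $\sigma_W,\sigma_B,\sigma_F$ may depend on $d$ in any way, provided that $\sigma_W$ is bounded below and $\sigma_B=o(\sigma_F\sqrt{\log d})$. The limit is never less than $0.859$, however strong the forces are. For fixed $\sigma_W$, it equals $1$ up to the sharp threshold $\sigma_B^2+\sigma_F^2=2\log d$, and it equals an explicit constant $0.927\ldots$ when $(\sigma_B^2+\sigma_F^2)/\log d\to\infty$. In the absence of forces, the correlation in the latter regime tends to $0$. The proof finds the joint limit law of the exit rate and the stationary weight of a typical state. It also applies to i.i.d.\ edge weights with regularly varying tails of index $\alpha\in(0,1)$ and a finite negative moment.
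\end{abstract}

\section{Introduction}\label{sec:intro}

At thermal equilibrium, the probability of a state is a function of its energy. No property of a single state can play this role for all nonequilibrium steady states, because their probabilities depend on currents throughout the state space. Chvykov et al.\ \cite{Chv21} nevertheless observed that the steady states of robot swarms are well predicted by a local quantity that they called rattling. Calvert and Randall \cite{CR24} identified its analogue for Markov chains as the logarithm of the exit rate. This paper asks how accurate the prediction remains when the driving is arbitrarily strong.

\subsection{Driven Arrhenius dynamics}

Let $G$ be a connected simple graph on $[n]=\{1,\dots,n\}$, and write $i\sim j$ for adjacency. Following \cite{OGH20,CR25}, we consider the continuous-time Markov chain with rates
\begin{equation}\label{eq:rates}
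Q_{ij}=\exp(W_i-B_{ij}+F_{ij}),\qquad i\sim j,
\end{equation}
which are specified by wells $W_i$, barriers $B_{ij}=B_{ji}$, and forces $F_{ij}=-F_{ji}$. Let $\pi$ be its stationary distribution and $q_i=\sum_{j\sim i}Q_{ij}$ its exit rates. If $\psi$ is stationary for the jump chain $P_{ij}=Q_{ij}/q_i$, then
\begin{equation}\label{eq:split}
-\log\pi_i=\log q_i-\log\psi_i+\text{constant}.
\end{equation}
Without forces, $\pi_i\propto e^{-W_i}$. With forces, $\pi$ and $\psi$ are ratios of sums over spanning trees, and they depend on the entire landscape.

\subsection{Local--global correlations far from equilibrium}

For a uniformly random state $I$, the local--global correlation is
\[
\rho=\Corr(-\log\pi_I,\log q_I).
\]
When they are applied to functions of $I$, the symbols $\Corr$, $\Cov$, and $\Var$ average over $I$ alone, so $\rho$ is a function of the landscape. We set $\rho=0$ if it is undefined, and we use $\V$ for variance over all randomness.

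Calvert and Randall \cite{CR25} proved that $\E(\rho)\ge1-8(1+O(n^{-1/2}))(\sigma_B/\sigma_W)^2$ for Gaussian landscapes without forces, on connected regular graphs. They singled out nonzero forces as an open problem. Their simulations show that strong forces harm the correlation less than barriers of the same size, which a perturbation of equilibrium cannot explain.

On the complete graph, Calvert, den Hollander, and Randall \cite{CdHR25} and Calvert \cite{Cal26} showed that $\psi$ is asymptotically uniform when the edge weights have a fixed law with finite variance. For nondegenerate wells, the latter result gives $\rho\to1$. The argument rests on the law of large numbers for sums of edge weights. This fails when a few transitions dominate each exit rate, and then $\psi$ is far from uniform. The authors of \cite{CdHR25} suggest that the correlation may be close to $1$ even in this case, and leave the question open.

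\section{Main results}\label{sec:results}

We consider sequences of graphs and parameters, and suppress the index. For disjoint sets of states $T$ and $U$, let $e(T,U)$ be the number of edges between them.

\begin{definition}
A sequence of $d$-regular graphs is a sequence of high-degree expanders if $d\to\infty$ and there is a fixed $\gamma\in(0,1]$ such that $e(S,S^c)\ge\gamma d|S|$ whenever $|S|\le n/2$.
\end{definition}

Complete graphs qualify, as does any sequence with $d\to\infty$ whose simple random walks have spectral gaps bounded away from zero. There is no upper bound on $n$ in terms of $d$.

\begin{definition}
A Gaussian landscape consists of independent, centered normal random variables $(W_i)_i$, $(B_{ij})_{i<j}$, and $(F_{ij})_{i<j}$ with standard deviations $\sigma_W$, $\sigma_B$, and $\sigma_F$. We write
\[
\sigma^2=\sigma_B^2+\sigma_F^2\qquad\text{and}\qquad\alpha=\frac{\sqrt{2\log d}}{\sigma}.
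\]
A sequence of Gaussian landscapes is driven if $\sigma_F>0$ and $\sigma_B=o(\sigma_F\sqrt{\log d})$.
\end{definition}

In particular, the forces in a driven sequence may be a vanishing fraction of the barriers.

The limit of $\rho$ involves the following random variable. For $\alpha\in(0,1)$, let $(p_j)$ be a Poisson process with intensity
\begin{equation}\label{eq:nu}
\nu_\alpha(dp)=\frac{p^{-1-\alpha}(1-p)^{\alpha-1}}{\Gamma(\alpha)\Gamma(1-\alpha)}\,dp,\qquad 0<p<1.
\end{equation}
Give each vertex of a rooted tree children whose edge weights form an independent copy of $(p_j)$. Let $Z^{(k)}$ be the sum, over generation $k$, of the product of the weights on the path to the root. Since $\int p\,d\nu_\alpha=1$ and $\int p^2\,d\nu_\alpha=1-\alpha$, this is a mean-one martingale with $\E(Z^{(k+1)})^2=1+(1-\alpha)\E(Z^{(k)})^2$. It converges a.s.\ and in $L^2$ to a limit $Z_\alpha$, which satisfies
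\begin{equation}\label{eq:fixed}
Z_\alpha\stackrel{d}{=}\sum_jp_jZ_{\alpha,j}
\end{equation}
for independent copies $Z_{\alpha,j}$. The limit has mean $1$ and variance $1/\alpha-1$. It is a.s.\ positive, because the sum has infinitely many terms. With $\zeta(2)=\sum_k k^{-2}$, define
\[
A(\alpha)=\zeta(2)(\alpha^{-2}-1)\quad\text{and}\quad V(\alpha)=\V(\log Z_\alpha),\qquad0<\alpha<1,
\]
and set $A(\alpha)=V(\alpha)=0$ for $\alpha\ge1$. Our first result gives the correlation at every strength of driving.

\begin{theorem}\label{thm:rho}
For driven Gaussian landscapes on high-degree expanders with $\liminf(\sigma_W^2+A(\alpha))>0$,
\[
\E\,|\rho-R(\alpha,\sigma_W)|\to0,\qquad\text{where}\qquad R(\alpha,\sigma_W)=\sqrt{\frac{\sigma_W^2+A(\alpha)}{\sigma_W^2+A(\alpha)+V(\alpha)}}.
\]
\end{theorem}

The last hypothesis holds if $\sigma_W$ is bounded below. If $\limsup\alpha<1$, then it holds with no wells at all. Our second result shows that $R$ is always large. Let $\cE$ be a standard exponential random variable, and let $\Ein(y)=\int_0^y(1-e^{-z})z^{-1}dz$.

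\begin{theorem}\label{thm:floor}
Let $\kappa=\frac12-\frac{(\log2)^2}{2\zeta(2)}=0.3539\ldots$.
\begin{enumerate}
\item[(a)] For $0<\alpha<1$, we have $0<V(\alpha)\le\kappa A(\alpha)$. Hence $R\ge(1+\kappa)^{-1/2}=0.859\ldots$ wherever $R$ is defined.
\item[(b)] The function $V$ is continuous and, as $\alpha\to0$,
\[
\alpha^2V(\alpha)\to v_0=\V(\Ein(\cE))=2\int_{1/2}^1\frac{\log(1+t)}{t}\,dt-(\log2)^2=0.2676\ldots.
\]
Hence $R(\alpha,\sigma_W)\to(1+v_0/\zeta(2))^{-1/2}=0.927\ldots$ as $\alpha\to0$ and $\alpha\sigma_W\to0$.
\end{enumerate}
\end{theorem}

Fix $\sigma_W>0$. In the setting of Theorem~\ref{thm:rho}, the two theorems show that $\rho\to1$ in probability if and only if $\limsup\sigma^2/\log d\le2$. Beyond this threshold, the wells can become negligible next to the disorder on the edges, but the correlation does not decay. It is the driving that sustains it, as a comparison with equilibrium shows.

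\begin{proposition}\label{prop:eq}
For Gaussian landscapes on high-degree expanders with $\sigma_F=0$, $\sigma_B>0$, and $\liminf\sigma_W>0$, we have $\E\,|\rho-\sigma_W(\sigma_W^2+A(\alpha))^{-1/2}|\to0$.
\end{proposition}

For example, let $\sigma_W=1$ and $\sigma_B/\sqrt{\log d}\to\infty$. Then $\rho\to0$ if $\sigma_F=0$, whereas $\rho\to0.927\ldots$ if $\sigma_F=\eps\sigma_B$ for any fixed $\eps>0$. At equilibrium, high barriers that make a state hard to leave make it equally hard to enter, and the two effects cancel in \eqref{eq:split}. Forces separate the fastest ways in from the fastest ways out. The next theorem, from which Theorem~\ref{thm:rho} follows, makes this precise. Let $S_\alpha$ be the stable random variable with $\E e^{-\lambda S_\alpha}=\exp(-\Gamma(1-\alpha)\lambda^\alpha)$.

\begin{theorem}\label{thm:law}
Consider driven Gaussian landscapes on high-degree expanders with $\alpha\to\alpha_0\in[0,\infty]$, and let $\tau=\max\{1,1/\alpha\}$. There are shifts $t_1$ and $t_2$, which may depend on the landscape, such that the law of
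\[
\big(\tau^{-1}(\log q_I-W_I)-t_1,\ \tau^{-1}\log\psi_I-t_2\big)
\]
given the landscape converges in probability, in the $2$-Wasserstein distance, to the law of the following pair with independent coordinates:
\[
\begin{cases}
(0,0)&\text{if }\alpha_0\ge1,\\
(\alpha_0\log S_{\alpha_0},\ \alpha_0\log Z_{\alpha_0})&\text{if }0<\alpha_0<1,\\
(-\log\cE',\ -\Ein(\cE))&\text{if }\alpha_0=0.
\end{cases}
\]
Here $\cE'$ is a second standard exponential random variable.
\end{theorem}

Several ingredients have precedents. Each exit rate is the partition function of a random energy model, so the threshold $\alpha=1$ and the stable limit are classical \cite{Der81,BBM05}. A spectral transition for lognormal Markov matrices, at $\sigma^2\approx\log n$, was predicted in \cite{MVD21}. Equation \eqref{eq:fixed} is an instance of the smoothing transform \cite{DL83}. Bordenave, Caputo, and Salez showed that such fixed points describe the stationary distributions of sparse random digraphs \cite{BCS18}. They also approximated the stationary distribution of a matrix with independent, exchangeable rows by a power of the matrix applied to the uniform distribution \cite{BCS19}. Together with the local limit of \cite{BCCP17}, this anticipates the appearance of $Z_\alpha$ on the complete graph with independent rates. Our setting differs in that the rows are dependent, the graph may be far too large for a walk to mix before it meets a trap, and $\rho$ requires moments of $\log\psi$. When $\alpha\to0$, the problem becomes one about minimal arborescences \cite{FW,RS24}. We are not aware of earlier versions of the limit law in that case, or of Theorem~\ref{thm:floor}.

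Our results do not cover bounded degree, the hypercube (for which $\gamma=1/d$), or the dependent barriers allowed in \cite{CR25}. They give no rate of convergence, and we do not claim that the constant $0.859$ is optimal.

\subsection{Application to heavy-tailed rates}

The same proof addresses the question of \cite{CdHR25} for weights with infinite mean.

\begin{theorem}\label{thm:heavy}
On high-degree expanders, let $Q_{ij}=e^{W_i}Y_{ij}$. Suppose that the $W_i$ are i.i.d.\ $\mathcal N(0,\sigma_W^2)$ for a fixed $\sigma_W\ge0$, and that the $Y_{ij}$ are independent copies of a positive random variable $Y$, one for each directed edge and independent of the wells. If $\P(Y>y)$ is regularly varying with index $-\alpha\in(-1,0)$ and $\E Y^{-\eps}<\infty$ for some $\eps>0$, then $\rho$ converges in probability to $R(\alpha,\sigma_W)\in(0.859,1)$.
\end{theorem}

The correlation is therefore high for every such tail index, but it does not tend to $1$. The hypotheses include the weights $Y=\cE^{-1/\alpha}$ with $\alpha<1$ that were simulated in \cite{CdHR25}.

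\subsubsection*{Organization}

Section~\ref{sec:local} describes the rates near a typical state. Section~\ref{sec:cuts} bounds the moments of $\log\psi_I$ by balancing flows across cuts. Sections~\ref{sec:positive} and~\ref{sec:zero} identify its limit for $\alpha_0>0$ and $\alpha_0=0$. Section~\ref{sec:ratio} compares $V$ to $A$, and Section~\ref{sec:combine} completes the proofs.

\section{Describing the rates near a typical state}\label{sec:local}

Through Section~\ref{sec:zero}, we assume the hypotheses of Theorem~\ref{thm:law} and take $d$ large. We write ``whp'' for ``with probability tending to one.'' Constants $c$ and $C$ do not depend on $d$. The density of a set $S$ is $|S|/n$, and $\av f=n^{-1}\sum_if_i$. Vectors are row vectors, and $P(T,U)=\sum_{j\in T,i\in U}P_{ji}$, with the same notation for other matrices.

Let $b$ be the upper $1/d$ quantile of the standard normal law, and let $h$ be its hazard rate at $b$. Since $h\sim b\sim\sqrt{2\log d}$, we may redefine $\alpha=h/\sigma$ in these sections. This changes $\tau$ by a factor of $1+o(1)$. We give each directed edge the \emph{mark}
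\[
\xi_{ij}=h\big((F_{ij}-B_{ij})/\sigma-b\big).
\]
The pairs $(\xi_{ij},\xi_{ji})$ are exchangeable, and they are i.i.d.\ over undirected edges. The hazard rate of a mark $\xi$ is increasing and equals $1$ at $0$. This and the usual Gaussian tail asymptotics give
\begin{equation}\label{eq:tail}
d\,\P(\xi>y)\le e^{-y}\quad\text{and}\quad d\,\P(\xi>y)\to e^{-y},\qquad y\in\R.
\end{equation}
We use the driving only to obtain
\begin{equation}\label{eq:pair}
d\,\P(\xi_{ij}>y,\ \xi_{ji}>y)\to0,\qquad y\in\R.
\end{equation}
Indeed, this event implies $-B_{ij}>\sigma(b+y/h)$, which is impossible if $\sigma_B=0$. Otherwise $\sigma/\sigma_B\ge1+\sigma_F^2/(2\sigma^2)$, so its probability is at most $\P(\xi>y+(hb+y)\sigma_F^2/(2\sigma^2))$. This threshold tends to infinity for a driven sequence.

Set $X_{ij}=e^{\xi_{ij}/\alpha}/z_d$, where $z_d=1$ if $\alpha_0<1$, and $z_d$ is chosen so that $d\,\E(X\wedge1)=1$ if $\alpha_0\ge1$. Then $Q_{ij}$ is a constant multiple of $e^{W_i}X_{ij}$. We write
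\[
s_i=\sum_{j\sim i}X_{ij},\qquad P_{ij}=X_{ij}/s_i,\qquad x_i=\tau^{-1}\log s_i,\qquad u_i=\tau^{-1}\log\psi_i.
\]
Theorem~\ref{thm:law} concerns $(x_I,u_I)$, and we are free to rescale $\psi$. We also define
\[
a_i=\max_{j\sim i}\xi_{ij},\qquad c_{ij}=a_i-\xi_{ij},\qquad w_i=\sum_{j\sim i}e^{-2c_{ij}}.
\]
We call $c_{ij}\ge0$ the \emph{cost} of the directed edge $(i,j)$, and $(\xi_{ij})_{j\sim i}$ the \emph{row} of $i$.

\subsection{The distribution of a row}

\begin{lemma}\label{lem:w}
If $\xi_1,\dots,\xi_m$ are $m\le d$ independent marks with maximum $\xi^*$, then $w=\sum_ie^{2(\xi_i-\xi^*)}$ satisfies $\E e^{w/4}\le C$, for an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $U_i$ be the tail function of $\xi$ evaluated at $\xi_i$. These variables are uniform. Call their minimum $U_*$. The hazard rate is at most $1$ on $(-\infty,0]$. Thus $e^{\xi_i-\xi^*}\le U_*/U_i$ if $\xi^*\le0$, and $e^{\xi_i-\xi^*}\le1\wedge(dU_i)^{-1}$ otherwise. It follows that $w\le w'+w''$, where
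\[
w'=\sum_i(U_*/U_i)^2\quad\text{and}\quad w''=\sum_i1\wedge(dU_i)^{-2}.
\]
A $[0,1]$-valued variable $Y$ satisfies $\E e^{Y/2}\le e^{2\E Y/3}$. The terms of $w''$ are independent with means at most $2/d$, so $\E e^{w''/2}\le e^{4/3}$. Given $U_*$ and the index at which it is attained, the other terms of $w'$ are independent with mean $U_*$. Since $\P(mU_*>t)\le e^{-t}$, we get $\E e^{w'/2}\le e^{1/2}\E e^{2mU_*/3}\le3e^{1/2}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:row}
The row sums have the following properties.
\begin{enumerate}
\item[(a)] If $\alpha_0\ge1$, then $d\,\P(X>y)\to0$ for every $y>0$, and $s_1\to1$ in probability.
\item[(b)] If $0<\alpha_0<1$, then $d\,\E(X\wedge y)\to y^{1-\alpha_0}/(1-\alpha_0)$, and $s_1\to S_{\alpha_0}$ in law.
\item[(c)] If $\alpha_0=0$, then $0\le x_1-a_1\le\alpha\log w_1$, and $a_1$ and $x_1$ converge in law to $-\log\cE$.
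\end{enumerate}
In every case, there are $c,C>0$ such that
\begin{equation}\label{eq:expmom}
\E e^{c|x_1|}\le C.
\end{equation}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:tail} and Fatou's lemma,
\[
d\,\E(e^{\xi/\alpha}\wedge1)\ge\int_0^1d\,\P\big(\xi>(\alpha\wedge1)\log y\big)\,dy\to\infty.
\]
Hence $z_d>1$, and then $z_d=d\,\E(e^{\xi/\alpha}\wedge z_d)\to\infty$. It follows that $d\,\P(X>y)\le(z_dy)^{-\alpha}\to0$. The sum $\sum_jX_{1j}\wedge1$ equals $s_1$ whp. It has mean $1$, and its variance is at most $\eps+d\,\P(X>\eps)$ for every $\eps>0$.

(b) By \eqref{eq:tail}, $d\,\P(X>y)$ is at most $y^{-\alpha}$ and tends to $y^{-\alpha_0}$. Both claims follow by dominated convergence, the second through the Laplace transform of $s_1$.

(c) For $\alpha\le1/2$, we have $1\le\sum_je^{-c_{1j}/\alpha}\le w_1$. Now use \eqref{eq:tail} and Lemma~\ref{lem:w}.

For the upper tail in \eqref{eq:expmom}, we use $\P(s_1>y)\le d\,\E(X\wedge y)/y$. For $y\ge1$, this is at most $2y^{-1/2}$ in case (a), and at most $y^{-\alpha}/(1-\alpha)$ in the other cases. For the lower tail, note that $x_1$ is a convex function of a Gaussian vector. Marginals of log-concave functions are log-concave \cite{Pre73}, so $t\mapsto\P(x_1\le t)$ is log-concave. By (a)--(c), there is a $K$ such that this function is at most $1/4$ at $-K$ and at least $3/4$ at $K$. It is therefore at most $3^{-t}$ at $-K-2Kt$, for every $t\ge0$.
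\end{proof}

If each $f_i$ is a function of the marks on the edges at $i$, then
\begin{equation}\label{eq:read2}
\V\Big(\sum_if_i\Big)\le2\sum_i\V(f_i).
\end{equation}
This holds because each nonempty set of edges indexes a term in the Hoeffding decomposition of at most two of the $f_i$. After decreasing $c$, we conclude that whp
\begin{equation}\label{eq:empmom}
\av{e^{c|x|}}\le C\quad\text{and}\quad\av{w^2}\le C.
\end{equation}
At most $e^{2t}w_j$ edges of cost at most $t$ leave a state $j$. Repeated use of the Cauchy--Schwarz inequality then gives the following consequence of \eqref{eq:empmom}.

\begin{lemma}\label{lem:spread}
Fix $r$ and $t$. Whp, for every set $S$, the states that can be reached from $S$ along at most $r$ edges, each of cost at most $t$, have density at most $C_{r,t}(|S|/n)^{2^{-r}}$.
\end{lemma}

\subsection{The limiting tree}

Let $\T$ be a tree with root $o$ whose edges point from children to parents. Each vertex $j$ carries two independent Poisson processes with intensity $e^{-y}dy$. The first lists the marks on the edges from its children. The second, together with the mark on the edge to its parent if $j\ne o$, is the row of $j$. We define $a_j$ and $c_{ji}$ on $\T$ as before. If $0<\alpha_0<1$, we also define $s_j$ and $P_{ji}$, using $X=e^{\xi/\alpha_0}$. The row of a vertex is independent of the subtree below it. By the Mecke formula, every $f\ge0$ satisfies
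\begin{equation}\label{eq:mecke}
\E\sum_{j\text{ child of }o}f(\xi_{jo},\text{row of }j)=\E\sum_{y\in\text{row of }o}f(y,\text{row of }o).
\end{equation}

\begin{lemma}\label{lem:tree}
Let $\alpha_0<1$, and fix $r$ and $y$. Starting from $I$, follow the edges with marks above $-y$ backward for $r$ steps. Record these edges, their marks, and the rows of the states found, viewed as point processes on $(-\infty,\infty]$. If $\alpha_0>0$, also record the row sums. The law of the record given the landscape converges weakly, in probability, to the law of the corresponding record on $\T$. The same holds if we follow the edges of cost at most a fixed $t>0$, and if the edges carry additional i.i.d.\ labels.
\end{lemma}

\begin{proof}
Process the states in the order found, each time revealing both marks on all unexamined edges at the current state. At any fixed step there are $d-O(1)$ such edges, and they are independent. By \eqref{eq:tail} and \eqref{eq:pair}, the incoming and outgoing marks converge to two independent Poisson processes. If $\alpha_0>0$, the row sum converges jointly with them, since the terms below $\eps$ have an expected sum of $O(\eps^{1-\alpha_0})$ by Lemma~\ref{lem:row}(b).

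Fix $y'\ge y$. Each processed state is joined to a tight number of others by a mark above $-y'$, and a given unexamined edge has such a mark with probability $O(1/d)$. Thus, whp, no state is found twice, and no two states found are joined by such a mark unless they are child and parent. The other previously examined edges therefore do not affect the limit of a row. The same reasoning shows that the explorations from two independent uniform states are asymptotically independent. The second moment method gives convergence in probability.

An edge from $j$ of cost at most $t$ has a mark above $-y$ unless $a_j\le t-y$. For large $y$, such states have small density, and by Lemma~\ref{lem:spread} they affect a small fraction of the starting states. This proves the version for costs. Labels can be revealed along with the marks.
\end{proof}

\section{Bounding the fluctuations of the jump chain}\label{sec:cuts}

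This section proves the moment bound that lets us pass from weak limits to variances.

\begin{proposition}\label{prop:moment}
If $\bar u$ is a median of $(u_i)_i$, then $\av{|u-\bar u|^4}\le C$ whp.
\end{proposition}

The proof rests on a lower bound for the transition probability across every large cut. We write $\ell_k=\log(en/k)$.

\begin{lemma}\label{lem:cut}
For every $\theta\in(0,1]$, there is a $C_\theta$ such that the following holds whp. If $k\in[n]$, and $T$ and $U$ are disjoint sets with $\min\{|T^c|,|U^c|\}\le k$ and $e(T,U)\ge\theta kd$, then
\[
P(T,U)\ge n\exp(-C_\theta\tau\ell_k).
\]
\end{lemma}

\begin{proof}
Let $K$ be a large constant, and let $N_k=\{j:x_j>K\ell_k\}$. By \eqref{eq:empmom}, whp $|N_k|\le Cne^{-cK\ell_k}\le\theta k/2$ for all $k$. In this case, $T'=T\setminus N_k$ satisfies $e(T',U)\ge\theta kd/2$.

For each $k$, there are at most $2^{k+1}e^{k\ell_k}$ pairs $(T,U)$ and at most $e^{k\ell_k}$ sets of size at most $k$. There are thus at most $e^{4k\ell_k}$ candidates for $(T',U)$. For a fixed candidate, $X(T',U)$ is a sum of at least $\theta kd/2$ independent copies of $X$, because no edge is used in both directions. Let $\lambda=e^{\tau K\ell_k}$. By \eqref{eq:expmom},
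\[
\E e^{-\lambda s_1}\le\P(x_1\le-K\ell_k/2)+\exp(-e^{K\ell_k/2})\le Ce^{-c'K\ell_k}.
\]
For large $K$, Markov's inequality then gives
\[
\P\big(X(T',U)\le k/\lambda\big)\le e^k\big(\E e^{-\lambda s_1}\big)^{\theta k/2}\le e^{-5k\ell_k}.
\]
Since $\sum_ke^{-k\ell_k}\to0$, whp this event occurs for no $k$ and no candidate. Every $j\in T'$ has $s_j\le\lambda$, so $P(T,U)\ge k\lambda^{-2}\ge n\exp(-(2K+1)\tau\ell_k)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
The stationary flow out of a set $S$ equals the flow into it. Hence, for $T\subseteq S$ and $U\subseteq S^c$,
\begin{equation}\label{eq:balance}
P(T,U)\min_T\psi\le n\max_{S^c}\psi.
\end{equation}
Order the values as $u_{(1)}\ge\dots\ge u_{(n)}$. For $k\le n/2$, let $k'=\lceil(1-\gamma/2)k\rceil$. Let $S$ and $T$ consist of the first $k$ and the first $k'$ states, and let $U=S^c$. Expansion gives $e(T,U)\ge\gamma kd/2$. By Lemma~\ref{lem:cut} and \eqref{eq:balance},
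\[
u_{(k')}-u_{(k+1)}\le C\ell_k.
\]
Since $k'-1<(1-\gamma/2)k$, iterating this bound from $k=\lfloor n/2\rfloor$ reaches an index at most $l$ in $O(\ell_l)$ steps, each of which has $k\ge l$. Thus $u_{(l)}-\bar u\le C\ell_l^2$ for $l\le n/2$.

For the lower tail, let $U=S^c$ consist of the last $k'$ states, and let $T$ be the complement of the last $k$ states. The same argument gives $\bar u-u_{(n+1-l)}\le C\ell_l^2$. Finally, $n^{-1}\sum_l\ell_l^8$ is bounded.
\end{proof}

\section{Identifying the limit at finite driving}\label{sec:positive}

Let $\mu$ be the limit law in Theorem~\ref{thm:law}. The goal of this section and the next is to show that, in the Prokhorov distance,
\begin{equation}\label{eq:weak}
\inf_t\ \mathrm{dist}\Big(\frac1n\sum_i\delta_{(x_i,\,u_i-t)},\ \mu\Big)\to0\quad\text{in probability}.
\end{equation}

\begin{proposition}\label{prop:positive}
If $\alpha_0>0$, then \eqref{eq:weak} holds.
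\end{proposition}

We do not estimate the mixing time, which rare traps can make very large. We show instead that a nearly stationary vector is nearly proportional to $\psi$ at most states.

\begin{lemma}\label{lem:rigid}
Let $\alpha_0>0$. For all $\delta,\eta\in(0,1/2)$, there is an $\eps>0$ such that the following holds whp. If $M$ is a positive vector with $\av{|MP-M|}\le\eps$, and $\{M<\eta\}$ has density at most $\gamma\delta/4$, then the values $f_i=\log(M_i/\psi_i)$ of all but $2\delta n$ states lie in an interval of length $\delta$.
\end{lemma}

\begin{proof}
For $t\in\R$, let $g=(M-e^t\psi)_+$. Then $gP\ge(MP-e^t\psi)_+\ge g-|MP-M|$. Since $\av{gP}=\av g$, we have $\av{(gP-g)_+}=\av{(g-gP)_+}\le\eps$. The vector $g$ vanishes on $U=\{f\le t\}$, so
\begin{equation}\label{eq:leak}
\sum_jg_jP(j,U)\le\eps n.
\end{equation}

Suppose that the $\lceil\delta n\rceil$th largest value of $f$ exceeds the $\lceil\delta n\rceil$th smallest by more than $\delta$. Let $\delta'=\delta/\lceil4/(\gamma\delta)\rceil$. By the pigeonhole principle, there is an interval $(t,t+\delta')$ between these two values that contains $f_i$ for at most $\gamma\delta n/4$ states. Both $U$ and $U^c$ have density at least $\delta$. The set $T=\{f\ge t+\delta',\,M\ge\eta\}$ therefore satisfies $e(T,U)\ge\gamma\delta dn/2$. As $\tau$ is bounded, Lemma~\ref{lem:cut} with $k=n$ gives $P(T,U)\ge c_\delta n$. But $g\ge\eta(1-e^{-\delta'})$ on $T$, which contradicts \eqref{eq:leak} if $\eps$ is small.
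\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Suppose first that $\alpha_0\ge1$. For $\delta>0$,
\[
(1+\delta)(\1P)_i\ge\sum_{j\sim i}X_{ji}\wedge1-\sum_{j\sim i}(X_{ji}\wedge1)\1_{\{s_j>1+\delta\}}.
\]
The first sum tends to $1$ in probability. Since $s_j-X_{ji}$ is independent of $X_{ji}$, the mean of the second is at most $d\,\P(X>\delta/2)+\P(s_1>1+\delta/2)$, which tends to $0$. Hence $\av{|\1P-\1|}=2\av{(\1-\1P)_+}\to0$ in probability. Lemma~\ref{lem:rigid} with $M=\1$ and Lemma~\ref{lem:row}(a) give \eqref{eq:weak}.

Now suppose that $0<\alpha_0<1$. On $\T$, the weight from a child to its parent is $X/(X+S)$. Here $X$ is a point of a Poisson process with intensity $\alpha_0y^{-1-\alpha_0}dy$, and $S$ is an independent copy of $S_{\alpha_0}$. The substitution $y=Sp/(1-p)$ and the formula $\E S^{-\alpha_0}=1/(\Gamma(1+\alpha_0)\Gamma(1-\alpha_0))$ show that these weights form a Poisson process with intensity $\nu_{\alpha_0}$. The sum of the path weights from generation $k$ is thus $Z^{(k)}$. These sums are independent of $s_o$, which has the law of $S_{\alpha_0}$.

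Let $P_y$ be $P$ with the entries of marks at most $-y$ set to zero. By Lemma~\ref{lem:tree}, the empirical law of $\1P_y^k$ converges to that of a variable $Z_y^{(k)}$, and $Z_y^{(k)}\uparrow Z^{(k)}$ as $y\to\infty$. Since $\1P_y^k\le\1P^k$ and $\av{\1P^k}=1$, Fatou's lemma gives
\[
\limsup\E\av{|\1P^k-\1P_y^k|}\le1-\E Z_y^{(k)},
\]
and the right-hand side vanishes as $y\to\infty$. All of this holds jointly over finitely many $k$, and jointly with $s$. Consequently, for $M=r^{-1}\sum_{k<r}\1P^k$, the empirical law of $(s_i,M_i)$ converges in probability to that of $(s_o,r^{-1}\sum_{k<r}Z^{(k)})$. As $r\to\infty$, the second coordinate tends to $Z_{\alpha_0}>0$.

Given $\delta$, choose $\eta$ so that $\P(Z_{\alpha_0}\le2\eta)<\gamma\delta/8$. Since $\av{|MP-M|}\le2/r$, the vector $M$ whp satisfies the hypotheses of Lemma~\ref{lem:rigid} when $r$ is large. Letting $r\to\infty$ and then $\delta\to0$ proves \eqref{eq:weak}.
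\end{proof}

\section{Identifying the limit at infinite driving}\label{sec:zero}

\begin{proposition}\label{prop:zero}
If $\alpha_0=0$, then \eqref{eq:weak} holds.
\end{proposition}

In this regime, the jump chain is nearly deterministic and Lemma~\ref{lem:rigid} is unavailable. We compare $u$ to the costs of paths. A path follows directed edges and may repeat states, and its cost is the sum of the costs of its edges. Let $D_i^{(r)}$ be the least cost of a path with $r$ edges that ends at $i$. We will show that, up to a shift, $u_i$ is close to $-D_i^{(r)}$ at most states when $r$ is large. Throughout, $\alpha\le1/2$, so that
\begin{equation}\label{eq:Pcost}
e^{-c_{ji}/\alpha}/w_j\le P_{ji}\le e^{-c_{ji}/\alpha}.
\end{equation}

\subsection{The cost of a long path}

\begin{lemma}\label{lem:D}
On $\T$, the variables $D_o^{(r)}$ are independent of $a_o$ and increase to a limit $D$ with the law of $\Ein(\cE)$.
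\end{lemma}

\begin{proof}
Independence and monotonicity hold by construction. An edge with mark $y$ from a child has cost $(a'-y)_+$, where $a'$ is the largest of the other marks in the row of the child. Since $e^{-a'}$ is standard exponential, the costs form a Poisson process with $\E e^{t-a'}=e^t$ expected points in $[0,t]$. The distribution functions $\Phi_r(t)=\P(D_o^{(r)}\le t)$ therefore satisfy $\Phi_0=1$ on $[0,\infty)$ and
\begin{equation}\label{eq:Drec}
-\log(1-\Phi_{r+1}(t))=\Phi_r(t)+\int_0^te^{t-z}\Phi_r(z)\,dz.
\end{equation}
In terms of $g=-\log(1-\Phi)$, a fixed point of this monotone recursion solves
\[
g(t)-1+e^{-g(t)}=\int_0^te^{t-z}(1-e^{-g(z)})\,dz.
\]
Any solution is continuous with $g(0)=0$. If it is positive for $t>0$, then the equation is equivalent to $(1-e^{-g})g'=g$, that is, to $\Ein(g(t))=t$. Thus the distribution function $\Phi_*$ of $\Ein(\cE)$ is the only fixed point that is positive on $(0,\infty)$. By monotonicity, the $\Phi_r$ decrease to a fixed point that is at least $\Phi_*$. This fixed point must be $\Phi_*$.
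\end{proof}

\subsection{A lower bound from cheap paths}

The main step is to show that a cheap path into a typical state can be extended backward to any set of positive density, at almost no further cost. We use sprinkling, as in percolation theory \cite{AKS82,ABS04}.

Declare each undirected edge \emph{reserved} with probability $1/2$, independently of everything else. For $\eta\in(0,1]$, call a directed edge \emph{$\eta$-usable} if its cost is zero, or if it is not reserved and its cost is at most $\eta$. Let $\cF$ be generated by the maxima $(a_j)_j$, the set of $1$-usable edges, and the costs of these edges.

\begin{lemma}\label{lem:sprinkle}
For $\theta,\eps\in(0,1)$, there are constants $J$ and $c>0$, and an $\cF$-measurable event that holds whp, with the following property. On this event, for all $\cF$-measurable sets $S^+$ and $T^-$ of density at least $\theta$, the probability given $\cF$ that no path from $S^+$ to $T^-$ has at most $J$ edges and cost at most $\eps$ is at most $e^{-cn}$.
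\end{lemma}

\begin{proof}
Call an undirected edge \emph{free} if neither direction is $1$-usable. Given $\cF$, the marks and labels on different free edges are independent. Indeed, the conditioning only requires of each free edge $\{j,i\}$ that $\xi_{ji}<a_j$, that $\xi_{ij}<a_i$, and that it is reserved if either of its costs is at most $1$.

Let $G'$ consist of the free edges whose endpoints both satisfy $|a_j|\le K$. At most $e^2\sum_jw_j$ edges are not free. By \eqref{eq:read2}, \eqref{eq:empmom}, and the tightness of $a_1$, we can choose $K$ so that whp $G'$ omits at most $\gamma\theta dn/4$ edges of $G$. This is the event in the statement. Let $\beta=\gamma\theta/8$ and $J=\lceil1/\beta\rceil$. Call $(j,i)$ \emph{open} if $c_{ji}\le\eps/J$. By \eqref{eq:tail} and \eqref{eq:pair}, an edge of $G'$ is open in a given direction with conditional probability at least
\[
\tfrac12\,\P(a_j-\eps/J\le\xi<a_j,\ \xi'<a_i)\ge c_1/d.
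\]
Here $(\xi,\xi')$ is a fresh pair of marks, $a_j$ and $a_i$ are held fixed, and $c_1\in(0,1]$ is a constant.

Let $T_0=T^-$, and form $T_{k+1}$ by adding to $T_k$ every state with at least $\beta d$ neighbors in $T_k$ in the graph $G'$. As long as $|S^+\setminus T_k|\ge\theta n/2$, expansion provides at least $2\beta dn$ edges of $G'$ that leave $T_k$, so at least $\beta n$ states are added. Thus $|S^+\cap T_J|\ge\theta n/2$. Some layer $T_k\setminus T_{k-1}$, where $T_{-1}=\emptyset$, then contains a subset of $S^+$ of density at least $\theta/(2J+2)$.

Suppose that we have reached a subset of density $\theta'$ in layer $k\ge1$. Examine the edges of $G'$ from this subset to $T_{k-1}$, of which there are at least $\beta\theta'dn$. A state that meets $m$ of them is reached by an open edge with probability at least $c_1m/(2d)$, independently of the other states. By the Chernoff bound, we reach at least $c_1\beta\theta'n/4$ states of $T_{k-1}$, except with probability $\exp(-c_1\beta\theta'n/16)$. At least a fraction $1/J$ of them lie in one layer, from which we continue. The layers decrease, so no edge is examined twice, and we reach $T_0$ in at most $J$ steps.
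\end{proof}

The constant $c$ is too small for a union bound over all pairs of sets. The next lemma will let us restrict the union bound to very sparse sets.

\begin{lemma}\label{lem:kernel}
For $\delta,\eps\in(0,1/2)$, there is a $\Lambda\ge1$ such that, for every $m\ge1$, there are an integer $L$ and an $\cF$-measurable matrix $H$ with the following properties.
\begin{enumerate}
\item[(i)] Its entries lie in $[0,1/m]$, its row sums are at most $1$, and its column sums are at most $\Lambda$.
\item[(ii)] If $H_{ji}>0$, then a path with $L$ edges and cost at most $\eps$ leads from $j$ to $i$.
\item[(iii)] Whp, $\av{\1H}\ge1-\delta/2$.
\item[(iv)] Membership in $\cY=\{i:(\1H)_i\ge1/2\}$ is determined by the record in Lemma~\ref{lem:tree} for $L$ steps and costs at most $1$. On $\T$, it depends only on the subtree below a vertex, and it has probability at least $1/(4\Lambda)$.
\end{enumerate}
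\end{lemma}

\begin{proof}
Let $K_\eta$ be the Markov kernel that chooses a uniformly random $\eta$-usable outgoing edge. In the row of the root of $\T$, the number $N$ of such edges is one plus a Poisson variable with conditional mean $e^{-a_o}(e^\eta-1)/2$. Hence $N-1$ is geometric with mean in $[\eta/2,\eta]$, and $\eta/3\le\P(N\ge2)\le\eta$. By \eqref{eq:mecke}, the sums over the children of $o$ satisfy
\[
\E\sum_jK_\eta(j,o)=1,\qquad\E\sum_jK_\eta(j,o)^2=\E\frac1N\le e^{-\eta/6},\qquad\E\sum_jK_\eta(j,o)c_{jo}\le\eta^2.
\]

Let $\eta_k=(k+k_0)^{-2/3}$, so that $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Set $\mathcal K=K_{\eta_L}\cdots K_{\eta_1}$ and $\varpi_k=\exp(-(\eta_1+\dots+\eta_k)/6)$. On $\T$, the column sum $Y=\sum_j\mathcal K(j,o)$ has mean $1$. The independence of the generations and the formula for the second moment of a Poisson sum give
\[
\E Y^2\le\sum_{k\ge0}\varpi_k<\infty,\qquad\E\sum_j\mathcal K(j,o)^2\le\varpi_L,\qquad\E\sum_j\mathcal K(j,o)\,\mathrm{cost}(j\to o)\le\sum_{k\ge1}\eta_k^2.
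\]

Define $H_{ji}=\mathcal K(j,i)$ if $\mathcal K(j,i)\le1/m$, $(\1\mathcal K)_i\le\Lambda$, and some path of $L$ edges from $j$ to $i$, all $1$-usable, has cost at most $\eps$. Otherwise, set $H_{ji}=0$. Then (i) and (ii) hold, and on $\T$
\[
\E(\1H)_o\ge1-\frac1\eps\sum_k\eta_k^2-\frac1\Lambda\sum_k\varpi_k-m\varpi_L.
\]
We make each of the three losses at most $\delta/8$ by choosing $k_0$, then $\Lambda$, and then $L$. Only $L$ depends on $m$. The column sum of $H$ is a bounded function of the record that is a.s.\ locally constant, so Lemma~\ref{lem:tree} gives (iii). Finally, $3/4\le\E(\1H)_o\le1/2+\Lambda\P(o\in\cY)$ gives (iv).
\end{proof}

\begin{lemma}\label{lem:lower}
Fix $\delta,\eps\in(0,1/2)$ and $t>0$. For every sufficiently large fixed $r$, the following holds whp. If $\lambda\in\R$ and $\{u\ge\lambda\}$ has density at least $\delta$, then all but $\eps n$ of the states with $D_i^{(r)}\le t$ satisfy $u_i\ge\lambda-t-\eps$.
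\end{lemma}

\begin{proof}
It suffices to prove this with $u_i\ge\lambda-t-4\eps$. We choose the constants in the following order. Take $\Lambda$ from Lemma~\ref{lem:kernel}, and choose $m_1$ with $(1-1/(4\Lambda))^{m_1}\le\eps/4$. On $\T$, let $N_r$ count the vertices of generation $r$ whose path to the root costs at most $t$. Then
\[
\P(N_r\ge1,\ N_{r+1}=0)\ge\exp(-m_1e^t)\,\P(1\le N_r\le m_1),
\]
and the events on the left are disjoint. Hence $\P(1\le N_r\le m_1)\le\eps/4$ for all large $r$. Fix such an $r$. By Lemma~\ref{lem:spread}, there is a $\delta_1>0$ such that whp every set of density at most $\delta_1$ reaches at most $\eps n/4$ states in $r$ steps of cost at most $t$. Let $\theta_0=\min\{\delta,\delta_1\}/2$ and $\theta=\theta_0/(4\Lambda)$, and take $J$ and $c$ from Lemma~\ref{lem:sprinkle}. Choose $p>0$ so small that there are at most $e^{cn/2}$ pairs of sets of size at most $\lceil pn\rceil$. Lastly, let $m=2/(p\theta_0)$, and take $L$, $H$, and $\cY$ from Lemma~\ref{lem:kernel}.

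For sets $S'$ and $T'$, let $S^+=\{i:H(S',i)>0\}$ and $T^-=\{j:H(j,T')>0\}$. By a union bound, whp the path of Lemma~\ref{lem:sprinkle} exists for every pair $S',T'$ of size at most $\lceil pn\rceil$ for which $S^+$ and $T^-$ have density at least $\theta$.

Let $S=\{u\ge\lambda\}$. Let $T$ be the set of states in $\cY$ that no path from $S$ reaches with at most $2L+J$ edges and cost at most $3\eps$. We claim that $|T|<\delta_1n$. By (i) and (iii), $H(S,[n])\ge\theta_0n$. At least $\theta_0n/(2\Lambda)$ states $i$ therefore have $H(S,i)\ge\theta_0/2$, and each of them has $H_{ji}>0$ for at least $m\theta_0/2$ states $j\in S$. A sample of $\lceil pn\rceil$ independent uniform states misses all of these $j$ with probability at most $e^{-pm\theta_0/2}<1/2$. Some $S'\subseteq S$ of size at most $\lceil pn\rceil$ thus has $|S^+|\ge\theta n$. If $|T|\ge\delta_1n$, then $H([n],T)\ge\theta_0n$, and the same argument for the transpose of $H$ gives a set $T'\subseteq T$ of size at most $\lceil pn\rceil$ with $|T^-|\ge\theta n$. Joining paths from $S'$ to $S^+$ to $T^-$ to $T'$ contradicts the definition of $T$. This proves the claim.

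On $\T$, given the first $r$ generations, the vertices of generation $r$ belong to $\cY$ independently. The probability that $N_r\ge1$ but that none of the vertices it counts lies in $\cY$ is therefore at most $\eps/2$. By Lemma~\ref{lem:tree}, all but $(\eps/2+o(1))n$ of the states with $D_i^{(r)}\le t$ are reached from $\cY$ in $r$ steps at a cost of at most $t$. At most $\eps n/4$ states are reached in this way from $T$. Each of the others is the end of a path from $S$ with at most $2L+J+r$ edges and cost at most $t+3\eps$.

By \eqref{eq:Pcost}, every edge satisfies $u_i\ge u_j-c_{ji}-\alpha\log w_j$. The set $\{w>1/\alpha\}$ has density $o(1)$. By Lemma~\ref{lem:spread}, the paths that meet it have only $o(n)$ endpoints. Along the remaining paths, the terms $\alpha\log w_j$ sum to $o(1)$, so $u_i\ge\lambda-t-4\eps$.
\end{proof}

\subsection{A matching upper bound}

It remains to rule out that a few states with very large $\psi$ supply much of the flow into typical states.

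\begin{lemma}\label{lem:upper}
Suppose that $\psi$ is normalized so that the density of $T=\{u>0\}$ tends to zero in probability. For fixed $r$ and $\eps>0$, whp all but $\eps n$ states satisfy $u_i\le-D_i^{(r)}+\eps$.
\end{lemma}

\begin{proof}
Let $p=1/(2\alpha)\ge1$. For $i\notin T$, set $y_i=\psi_i^{1/p}=e^{2u_i}\le1$ and $b_i=\sum_{j\in T}(\psi_jP_{ji})^{1/p}$. Set $y_i=b_i=0$ on $T$. Stationarity, \eqref{eq:Pcost}, and the subadditivity of $z\mapsto z^{1/p}$ give
\begin{equation}\label{eq:yrec}
y_i\le\big\|(y_je^{-2c_{ji}})_{j\sim i}\big\|_p+b_i.
\end{equation}

We first show that $\av b\to0$ in probability. For $j\in T$ with a neighbor outside $T$, let $j^*$ be the one that maximizes $\xi_{jj^*}$. Since $\psi_jP_{jj^*}\le\psi_{j^*}\le1$, we have $(\psi_jP_{ji})^{1/p}\le e^{2(\xi_{ji}-\xi_{jj^*})}$ for $i\notin T$. Thus $\sum_ib_i$ is at most
\[
\sum_{j\in T}\ \sum_{i\sim j,\,i\notin T}e^{2(\xi_{ji}-\xi_{jj^*})}.
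\]
For a deterministic set $T$, the inner sums are independent. By Lemma~\ref{lem:w}, their total exceeds $\delta n$ with probability at most $C^{|T|}e^{-\delta n/4}$. For every $\delta>0$, this bound allows a union bound over all sets of sufficiently small density. Hence $\av b\to0$.

Let $\Delta^{(k)}=(y-e^{-2D^{(k)}})_+\in[0,1]^n$, so that $\Delta^{(0)}=0$. We substitute $y\le e^{-2D^{(k)}}+\Delta^{(k)}$ into \eqref{eq:yrec} and use
\[
\|z\|_p\le\|z\|_\infty^{1-1/p}\|z\|_1^{1/p}\le\|z\|_\infty+\|z\|_1/p.
\]
Since $D_i^{(k+1)}=\min_{j\sim i}(D_j^{(k)}+c_{ji})$, this gives
\[
\Delta_i^{(k+1)}\le2\alpha\sum_{j\sim i}e^{-2c_{ji}}+\sum_{j\sim i}\Delta_j^{(k)}e^{-2c_{ji}}+b_i.
\]
Averaging over $i$, we find that
\[
\av{\Delta^{(k+1)}}\le2\alpha\av w+\big(\av{\Delta^{(k)}}\av{w^2}\big)^{1/2}+\av b.
\]
By \eqref{eq:empmom} and induction, $\av{\Delta^{(r)}}\to0$ in probability. The lemma follows because $D_I^{(r)}$ is tight, by Lemma~\ref{lem:tree}.
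\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Fix a small $\eps>0$, and let $\delta_0=\P(D\le\eps)/2>0$. Let $\lambda(\delta)$ be the $\lceil\delta n\rceil$th largest value of $u$, and normalize $\psi$ so that $\lambda(\delta_0)=-2\eps$. For a fixed $\delta<\delta_0$, apply Lemma~\ref{lem:lower} with $t=\eps$ and with error $\min\{\eps,\delta_0/2\}$. Since $\P(D_o^{(r)}\le\eps)\ge2\delta_0$, whp the set $\{u\ge\lambda(\delta)-2\eps\}$ has density at least $\delta_0$. Hence $\lambda(\delta)\le0$ whp. As $\delta$ is arbitrary, the hypothesis of Lemma~\ref{lem:upper} holds.

Next, choose an integer $K$ with $\P(D>K\eps)<\eps$. Apply Lemma~\ref{lem:lower} with $\lambda=-2\eps$ and error $\eps/K$, for each of $t=\eps,2\eps,\dots,K\eps$. For large $r$, whp all but $3\eps n$ states satisfy $u_i\ge-D_i^{(r)}-4\eps$. Together with Lemma~\ref{lem:upper}, this shows that $|u_i+D_i^{(r)}|\le4\eps$ for all but $4\eps n$ states.

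By Lemmas~\ref{lem:row}(c) and~\ref{lem:tree}, the empirical law of $(x_i,D_i^{(r)})$ converges in probability to that of $(a_o,D_o^{(r)})$. We let $r\to\infty$ using Lemma~\ref{lem:D}, and then let $\eps\to0$.
\end{proof}

\section{Bounding the ratio of variances}\label{sec:ratio}

This section concerns only the fixed point \eqref{eq:fixed}. Its goal is the following comparison, which implies Theorem~\ref{thm:floor}(a).

\begin{proposition}\label{prop:ratio}
For $0<\alpha<1$ and $\theta=1/\alpha-1$, we have $V(\alpha)\le2\kappa\zeta(2)\theta+v_0\theta^2$.
\end{proposition}

Let $g(\lambda)=-\log\E e^{-\lambda Z_\alpha}$. As $Z_\alpha$ is positive, with mean $1$ and finite variance, $g$ is a concave $C^2$ bijection of $[0,\infty)$ with $g'>0$ and $g'(0)=1$. Its inverse $\phi$ is convex and $C^2$, with $\phi(0)=0$ and $\phi'\ge1$. We bound its logarithmic slope $k(y)=y\phi'(y)/\phi(y)$, which is continuous with $k(0)=1$.

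\begin{lemma}\label{lem:slope}
For every $y\ge0$, we have $1\le k(y)\le1+\theta(1-e^{-y})$.
\end{lemma}

\begin{proof}
The lower bound is due to convexity. By \eqref{eq:fixed}, $g(\lambda)=\int(1-e^{-g(\lambda p)})\,\nu_\alpha(dp)$. Differentiating and substituting $z=\lambda p$ gives
\[
g'(\lambda)=\frac1{\Gamma(\alpha)\Gamma(1-\alpha)}\int_0^\lambda g'(z)e^{-g(z)}z^{-\alpha}(\lambda-z)^{\alpha-1}\,dz.
\]
We invert this Abel transform, using $\int_z^{\lambda}(t-z)^{\alpha-1}(\lambda-t)^{-\alpha}dt=\Gamma(\alpha)\Gamma(1-\alpha)$, to obtain
\[
\int_0^\lambda g'(z)(\lambda-z)^{-\alpha}\,dz=\int_0^\lambda g'(z)e^{-g(z)}z^{-\alpha}\,dz.
\]
In terms of $\phi$ and $y=g(\lambda)$, this reads
\[
y\int_0^1\big(\phi(y)-\phi(yv)\big)^{-\alpha}\,dv=\int_0^ye^{-z}\phi(z)^{-\alpha}\,dz.
\]
Since $\phi$ is $C^2$ and $\phi'\ge1$, the $y$-derivative of the integrand on the left is $O((1-v)^{-\alpha})$, locally uniformly in $y>0$. We may therefore differentiate under the integral. With $r=\phi(yv)/\phi(y)$, the result is
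\[
e^{-y}=\int_0^1(1-r)^{-\alpha}\left(1-\alpha\,\frac{k(y)-r\,k(yv)}{1-r}\right)dv.
\]

Suppose that $y>0$ maximizes $k$ over $[0,y]$. Then the fraction is at least $k(y)$, so
\[
e^{-y}\le(1-\alpha k(y))\int_0^1(1-r)^{-\alpha}\,dv.
\]
In particular, $1-\alpha k(y)>0$. Convexity gives $r\le v$, so the integral is at most $1/(1-\alpha)$. Rearranging gives the upper bound at $y$. For a general $y$, we apply this bound at a maximizer of $k$ over $[0,y]$, and use the fact that the bound is increasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
Let $\cE$ be independent of $Z_\alpha$. Since $\P(\cE/Z_\alpha>\lambda)=e^{-g(\lambda)}$, the ratio $\cE/Z_\alpha$ has the law of $\phi(\cE)$. By Lemma~\ref{lem:slope}, the derivative of $\log\phi$ lies between $0$ and the derivative of $\log y+\theta\Ein(y)$. Writing a variance as half the mean squared difference of two independent copies, we get
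\[
\V(\log\cE)+V(\alpha)=\V(\log\phi(\cE))\le\V\big(\log\cE+\theta\Ein(\cE)\big).
\]
To expand the right-hand side, use $\Ein(y)=\int_0^1(1-e^{-ty})t^{-1}dt$ and $\Cov(\log\cE,e^{-t\cE})=-\log(1+t)/(1+t)$. These give
\[
\Cov(\log\cE,\Ein(\cE))=\int_0^1\frac{\log(1+t)}{t(1+t)}\,dt=\frac{\zeta(2)-(\log2)^2}2=\kappa\zeta(2).\qedhere
\]
\end{proof}

\section{Combining the propositions}\label{sec:combine}

We return to the original definition of $\alpha$. Note that $\V(\log\cE)=\zeta(2)$. Since $\cE/S_\alpha$ has the law of a multiple of $\cE^{1/\alpha}$, we also have $\V(\log S_\alpha)=A(\alpha)$.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Propositions~\ref{prop:positive} and~\ref{prop:zero} provide shifts $t$ for which the empirical law of $(x_i,u_i-t)$ converges weakly in probability. The medians of $u-t$ are then bounded whp. By Proposition~\ref{prop:moment} and \eqref{eq:empmom}, the fourth moments of both coordinates are bounded whp. This upgrades weak convergence to convergence in the $2$-Wasserstein distance.
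\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
We first compute $v_0$. Since $\Ein'(y)e^{-y}=\int_1^2e^{-\lambda y}d\lambda$ and the Laplace transform of $\Ein$ is $\lambda^{-1}\log(1+1/\lambda)$, integration by parts gives
\[
\E\Ein(\cE)=\log2\quad\text{and}\quad\E\Ein(\cE)^2=2\int_1^2\frac{\log(1+1/\lambda)}{\lambda}\,d\lambda=2\int_{1/2}^1\frac{\log(1+t)}t\,dt.
\]
In particular, $v_0<\kappa\zeta(2)$. As $A(\alpha)=\zeta(2)(2\theta+\theta^2)$, Proposition~\ref{prop:ratio} shows that $V\le\kappa A$. Moreover, $V>0$ because $Z_\alpha$ is not constant. This proves (a), as well as the continuity of $V$ at $1$.

For (b), let $\alpha_k\in(0,1)$ tend to $\alpha_0\in[0,1)$, and consider complete graphs with $\sigma_B=0$. By Theorem~\ref{thm:law} at the fixed parameter $\alpha_k$, we can choose $d_k\ge k$ so that $\Var u_I$ is within $1/k$ of $\alpha_k^2V(\alpha_k)$, with probability at least $1-1/k$. By the same theorem along the sequence $(d_k,\alpha_k)$, the variance $\Var u_I$ tends in probability to $\alpha_0^2V(\alpha_0)$ if $\alpha_0>0$, and to $v_0$ if $\alpha_0=0$. Hence $\alpha_k^2V(\alpha_k)$ has the same limit.
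\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
By passing to subsequences, we may assume that $\alpha\to\alpha_0\in[0,\infty]$ and $\sigma_W/\tau\to\omega\in[0,\infty]$. Let $A_0$ and $V_0$ be the variances of the limiting pair in Theorem~\ref{thm:law}. By Theorem~\ref{thm:floor}, $A(\alpha)/\tau^2\to A_0$ and $V(\alpha)/\tau^2\to V_0$. The hypothesis ensures that $\omega^2+A_0>0$. By \eqref{eq:split},
\[
\rho=\Corr\big(W_I/\tau+x_I-u_I,\ W_I/\tau+x_I\big).
\]
Theorem~\ref{thm:law} gives $\Var x_I\to A_0$, $\Var u_I\to V_0$, and $\Cov(x_I,u_I)\to0$ in probability. The wells are independent of $x$ and of the jump chain, and $\Var W_I=\sigma_W^2(1+o(1))$ in probability. For a vector $f$ that is independent of the wells, $\Cov(W_I,f_I)$ is conditionally a centered Gaussian with variance $\sigma_W^2\Var(f_I)/n$. The covariances involving $W_I$ are therefore negligible, and
\[
\rho\to\sqrt{\frac{\omega^2+A_0}{\omega^2+A_0+V_0}}\quad\text{in probability},
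\]
where the limit is $1$ if $\omega=\infty$. The quantity $R(\alpha,\sigma_W)$ has the same limit, and both are bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eq}]
Here $\rho=\Corr(W_I/\tau,W_I/\tau+x_I)$. Neither Lemma~\ref{lem:row} nor \eqref{eq:read2} uses the driving, and together they show that $\Var x_I\to A_0$ in probability along the subsequences above. The preceding argument gives $\rho\to\omega(\omega^2+A_0)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Choose $z_d$ with $d\,\P(Y>z_d)\to1$. Set $X_{ij}=Y_{ij}/z_d$, $\xi_{ij}=\alpha\log X_{ij}$, and $\alpha_0=\alpha$. Regular variation gives the limit in \eqref{eq:tail}, and independence gives \eqref{eq:pair}. The conclusions of Lemma~\ref{lem:row}(b) follow from Karamata's theorem, $\E(Y\wedge y)\sim y\,\P(Y>y)/(1-\alpha)$ \cite{BGT87}.

To verify \eqref{eq:expmom}, we use Potter's bounds \cite{BGT87}. They give a constant $y_0$ such that, for $y\ge y'\ge y_0$, we have $\P(Y>y)/\P(Y>y')\le2(y/y')^{-\alpha/2}$. Hence $\P(s_1>y)\le d\,\E(X\wedge y)/y\le Cy^{-\alpha/2}$ for $y\ge1$. For $y\le1$, we use $\P(s_1\le y)\le\P(Y\le z_dy)^d$. If $z_dy\ge y_0$, this is at most $\exp(-cy^{-\alpha/2})$. Otherwise, it is at most $\P(Y\le y_0)^{d-1}(z_dy)^\eps\,\E Y^{-\eps}\le Cy^\eps$, because $z_d$ grows polynomially in $d$.

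These are the only properties of the weights used in Section~\ref{sec:cuts}, in the case $0<\alpha_0<1$ of Section~\ref{sec:positive}, and in the part of Lemma~\ref{lem:tree} that this case needs. The proofs of Theorems~\ref{thm:law} and~\ref{thm:rho} therefore apply, and Theorem~\ref{thm:floor}(a) locates the limit.
\end{proof}

\end{document}
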